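# The Asymptotic Rates of Constrained Subcodes of Reed–Muller Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exponential growth rate of the number of constrained codewords in lexicographically ordered binary Reed–Muller (RM) codes of rate $R\in(0,1)$. Let the constraint be presented by a strongly connected finite graph whose period is a power of two, for example an aperiodic graph, and let $\mathcal S_\ell$ be its set of words of length $\ell$. We show that the rate of the constrained subcode tends to

$$\lim_{\ell\to\infty}\frac1\ell\max_V\big\{\log_2|\mathcal S_\ell\cap V|-(1-R)\dim V\big\},$$

where $V$ ranges over the affine subspaces of $\mathbb F_2^\ell$. The same expression is an upper bound for every coset of the code and every constraint closed under taking subwords. We deduce this from a general theorem that gives the exponent of the complete weight enumerator of any fixed number of interleaved RM codes of rate $R$, at arbitrary nonnegative weights. The proof combines an extremal entropy argument, the polynomial Freiman–Ruzsa theorem, and an isoperimetric inequality for linear codes indexed by the hypercube. As applications, we obtain a closed form for all $(0,k)$-runlength-limited constraints, and a joint spectral radius formula for all $(d,\infty)$-runlength-limited constraints.

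## I. Introduction

Many storage and communication channels are noisy and also forbid certain input patterns. One way to code for them is to take a linear code that is good for the noise and keep only the codewords that obey the constraint. Reed–Muller (RM) codes are natural candidates, since they achieve the capacity of every binary-input memoryless symmetric (BMS) channel [1]–[3]. The subcode inherits the reliability of the parent code, so what remains is to find its rate.

Rameshwar and Kashyap [4] expressed the number of constrained codewords of a linear code as a Fourier sum over the dual code. They posed the problem of finding the asymptotic rates of constrained subcodes of specific linear codes of rate $R\in(0,1)$. In this paper, we solve that problem for lexicographically ordered RM codes, for a class of constraints that contains all aperiodic irreducible constrained systems.

Earlier work gave bounds. For a constraint of noiseless capacity $C_0$, averaging shows that some coset has a constrained subcode of rate at least $C_0+R-1$ [5]. For the $(d,\infty)$-runlength-limited (RLL) constraint, [6] constructs linear subcodes of RM codes of rate $R\,2^{-\lceil\log_2(d+1)\rceil}$, and shows that linear subcodes cannot exceed rate $R/(d+1)$. For $d=1$, it places the rate of the full constrained subcode between $\max\{R/2,R-3/8\}$ and $\min\{7R/8,C_0\}$. Upper bounds for nonlinear subcodes with $d>1$ were left open there. Numerical estimates at moderate blocklengths appear in [7].

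Our main result, Theorem III.1, has a simple interpretation. Cut a codeword into blocks, and confine each block to an affine subspace $V$. An RM code then imposes only $1-R$ parity checks per dimension of $V$, rather than per coordinate of the block. A smaller $V$ contains fewer constrained words but faces fewer checks. The theorem says that optimizing this tradeoff gives the exact rate.

We derive this from Theorem III.2, which counts the codewords of $L$ interleaved RM codes with arbitrary nonnegative weights on $\mathbb F_2^L$. For $L=1$ and identical weights, its upper bound follows from Samorodnitsky's inequality [8] together with [1]. General constraints require every $L$ and weights with no symmetry, and we use a different method. The view of a long RM code as an interleaving of shorter ones also appears in [9], for finite-state channels.

The upper bound is proved in three stages. First, we choose a random word that nearly maximizes the relevant free energy and, subject to a smoothness condition, has nearly minimal entropy. We show that its syndrome has small doubling. Second, the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [10] places the syndrome near a subspace. Third, an isoperimetric inequality (Theorem III.3) converts this subspace into one affine subspace for each symbol.

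Abbe, Sandon, Shashkov, and Viazovska [11] introduced the theorem of [10] into the study of RM codes. They applied it to individual degree layers of independent noise. Here it is applied to the whole syndrome of a word with dependent symbols.

Section II fixes notation and states the result we need from additive combinatorics. Section III contains the main theorems and their proofs. Section IV evaluates the rate for several constraints, and Section V lists open problems.

## II. Preliminaries

### A. Notation

Logarithms are to base 2, and dimensions are over $\mathbb F_2$. All random variables take finitely many values. We write $H$ for entropy and $I$ for mutual information. A *flat* is a nonempty affine subspace.

Throughout, $\Omega=\mathbb F_2^m$, $n=2^m$, and $G=\mathbb F_2^L$ with $L\ge1$. For $X\in G^\Omega$ and $S\subseteq\Omega$, we write $X_S$ for the restriction of $X$ to $S$. We identify $G^S$ with the set of words supported on $S$.

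A *linear code* is an $\mathbb F_2$-subspace $D\subseteq G^\Omega$. We write $D|_S$ for its restriction to $S$, and $X\bmod D$ for the coset $X+D$. A linear code is *diagonal* if it has the form $Q=\bigoplus_{x\in\Omega}Q_x$, for subspaces $Q_x\subseteq G$. Subspaces are compared using the metric

$$\operatorname{dist}(D,D')=\dim(D+D')-\dim(D\cap D').$$

### B. Reed–Muller Codes and Constrained Sequences

The code $\mathrm{RM}_G(m,r)$ consists of the maps $\Omega\to G$ whose $L$ components are polynomials of degree at most $r$. It is $\{0\}$ if $r<0$. For $L=1$ we write $\mathrm{RM}(m,r)$ and list the coordinates in lexicographic order. Degrees are invariant under affine bijections, so these codes are defined on every flat. We use three standard facts.

**(R1)** The rate $R(m,r)$ is the probability that a $\mathrm{Bin}(m,1/2)$ variable is at most $r$. By the central limit theorem, $R(m,r)\to R\in(0,1)$ as $m\to\infty$ if and only if $(r-m/2)/\sqrt m$ tends to a certain finite limit determined by $R$.

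**(R2)** Split $\Omega$ into two parallel hyperplanes. Then $\mathrm{RM}_G(m,r)$ consists of the pairs of words of $\mathrm{RM}_G(m-1,r)$ whose sum lies in $\mathrm{RM}_G(m-1,r-1)$.

**(R3)** For every diagonal code $Q$,

$$\dim\big(Q\cap \mathrm{RM}_G(m,r)\big)\le R(m,r)\dim Q.$$

To see (R3), note that a codeword is determined by its values on any translate $J$ of an information set. The left side is therefore at most $\sum_{x\in J}\dim Q_x$. Now average over the translates.

A *constraint* $\mathcal S$ is a family of nonempty sets $\mathcal S_\ell\subseteq\{0,1\}^\ell$, $\ell\ge1$, that is closed under taking contiguous subwords. Its noiseless capacity is $C_0=\lim_\ell\ell^{-1}\log|\mathcal S_\ell|$. As in [4], $N(\mathcal C;\mathcal S)$ denotes the number of constrained words in a binary code $\mathcal C$.

A finite directed graph with binary edge labels *presents* $\mathcal S$ if the constrained words are exactly the labels of its walks. The *period* of a strongly connected graph is the greatest common divisor of its cycle lengths. The standard presentations of the $(d,k)$-RLL constraints, $d<k\le\infty$, have period 1. Those of the charge constraints have period 2 [12].

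### C. Random Variables With Small Sums

The Ruzsa distance between random variables in a finite $\mathbb F_2$-space is

$$d[Y;Y']=H(\tilde Y+\tilde Y')-\tfrac12H(Y)-\tfrac12H(Y'),$$

where $\tilde Y$ and $\tilde Y'$ are independent copies of $Y$ and $Y'$. We use two results from [10].

1. *Entropic Balog–Szemerédi–Gowers lemma* [10, Lemma A.2]. Let $Y,Y'$ be jointly distributed, and let $Z=Y+Y'$. The average over $z$ of $d[(Y|Z=z);(Y'|Z=z)]$ is at most
$$\Delta:=3I(Y;Y')+2H(Z)-H(Y)-H(Y').$$
2. *Entropic polynomial Freiman–Ruzsa theorem* [10, Theorem 1.8]. For any $Y,Y'$, there is a subspace $E$ with $d[Y;U_E]\le6\,d[Y;Y']$, where $U_E$ is uniform on $E$.

**Lemma II.1.** *With $Z$ and $\Delta$ as above, there is a subspace $E$, determined by $Z$, such that*

$$H(Y\bmod E\mid Z)\le12\Delta,\qquad \mathbb E\dim E\le H(Y)+12\Delta.$$

*Proof.* For any $Y$ and $E$,

$$d[Y;U_E]=H(Y\bmod E)+\tfrac12\big(\dim E-H(Y)\big).$$

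Since $H(Y)\le H(Y\bmod E)+\dim E$, both $H(Y\bmod E)$ and $\dim E-H(Y)$ are at most $2d[Y;U_E]$. Apply this and the second result given $Z=z$, and then average using the first result. ∎

## III. Main Results

### A. Counting Constrained Codewords in RM Codes

A *weight* is a function $f:G\to[0,\infty)$ that is not identically zero. Write $f(V)=\sum_{y\in V}f(y)$, and define

$$\Phi_R(f):=\max_{\text{flats }V\subseteq G}\big\{\log f(V)-(1-R)\dim V\big\}.$$

For a nonempty set $\mathcal B\subseteq G$, we write $\Phi_R(\mathcal B)$ for the value at its indicator function. The functional $\Phi_R$ is monotone in $f$, invariant under translations of $f$, and continuous in $R$.

**Lemma III.1.** *For weights $f$ on $G$ and $g$ on $G'$, we have $\Phi_R(f\otimes g)=\Phi_R(f)+\Phi_R(g)$.*

*Proof.* Products of flats give the inequality "$\ge$". For the converse, let $V\subseteq G\times G'$ be a flat with projection $V_1$ on $G$. Its fibres over $V_1$ are flats of dimension $\dim V-\dim V_1$. Hence

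$$(f\otimes g)(V)\le f(V_1)\,2^{\Phi_R(g)+(1-R)(\dim V-\dim V_1)}\le2^{\Phi_R(f)+\Phi_R(g)+(1-R)\dim V}.\qquad∎$$

It follows that $\Phi_R(\mathcal S_\ell)$ is subadditive in $\ell$. We may therefore define

$$\Gamma(R;\mathcal S):=\lim_{\ell\to\infty}\frac{\Phi_R(\mathcal S_\ell)}{\ell}=\inf_{\ell\ge1}\frac{\Phi_R(\mathcal S_\ell)}{\ell}.$$

For the rest of the paper, fix $R\in(0,1)$ and integers $r_m\ge0$ with $R(m,r_m)\to R$. Put $\mathcal C_m=\mathrm{RM}(m,r_m)$.

**Theorem III.1.** *Let $\mathcal S$ be a constraint.*

*(a) We have*

$$\limsup_{m\to\infty}\ \max_{\mathbf a\in\{0,1\}^n}\frac1n\log N(\mathcal C_m+\mathbf a;\mathcal S)\le\Gamma(R;\mathcal S).$$

*(b) Suppose that $\mathcal S$ is presented by a strongly connected graph of period $2^j$, for some $j\ge0$. Then*

$$\lim_{m\to\infty}\frac1n\log N(\mathcal C_m;\mathcal S)=\Gamma(R;\mathcal S).$$

*In this case, $\Phi_R(\mathcal S_\ell)/\ell=\Gamma(R;\mathcal S)+O(1/\ell)$.*

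Theorem III.1 rests on the following statement about interleaved codes.

**Theorem III.2.** *Fix $L\ge1$.*

*(a) Uniformly over all families of weights $(f_x)_{x\in\Omega}$,*

$$\log\sum_{c\in\mathrm{RM}_G(m,r_m)}\ \prod_{x\in\Omega}f_x(c_x)\le\sum_{x\in\Omega}\Phi_R(f_x)+o(n).$$

*(b) For every weight $f$ and all $m,r\ge0$,*

$$\log\sum_{c\in\mathrm{RM}_G(m,r)}\ \prod_{x\in\Omega}f(c_x)\ge n\,\Phi_{R(m,r)}(f).$$

Thus, when all the weights equal $f$, the exponent is exactly $\Phi_R(f)$. Part (a) also covers cosets, since each $f_x$ may be translated. For indicator weights, it is a list-recovery bound with arbitrary input lists. Its proof occupies Sections III-B to III-D.

*Proof of Theorem III.2(b).* Let $V$ be an optimal flat, of dimension $k$. Constant words are codewords, so we may translate $f$ and assume that $V$ is a subspace. Let $Z_m$ be the sum restricted to $V$-valued codewords. We claim that

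$$Z_m\ge f(V)^{2^m}2^{-k\binom m{>r}}.$$

Equality holds for $m\le r$. For $m>r$, group the words of $\mathrm{RM}_V(m-1,r)$ into their $2^{k\binom{m-1}r}$ cosets modulo $\mathrm{RM}_V(m-1,r-1)$. By (R2), $Z_m$ is the sum of the squares of the total weights of these cosets. The Cauchy–Schwarz inequality gives $Z_m\ge Z_{m-1}^2\,2^{-k\binom{m-1}r}$. The claim follows by induction, since $\binom m{>r}=2\binom{m-1}{>r}+\binom{m-1}r$. ∎

**Corollary III.1.** *Let $L=2^a$ and $\emptyset\ne\mathcal B\subseteq\{0,1\}^L$. The number of codewords of $\mathcal C_m$ that are concatenations of words of $\mathcal B$ is $2^{n\Phi_R(\mathcal B)/L+o(n)}$. The upper bound holds uniformly for all cosets of $\mathcal C_m$.*

*Proof.* Each of the consecutive blocks of length $L$ is obtained by fixing the first $m-a$ variables. Regarding a block as a symbol of $G$, we have

$$\mathrm{RM}_G(m-a,r_m-a)\subseteq\mathcal C_m\subseteq\mathrm{RM}_G(m-a,r_m).$$

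By (R1), the rates of both outer codes tend to $R$. Apply Theorem III.2(b) to the smaller code and Theorem III.2(a) to the larger one. ∎

*Proof of Theorem III.1.* For (a), apply Corollary III.1 with $\mathcal B=\mathcal S_L$, and let $L=2^a\to\infty$.

For (b), let the graph have $\nu$ states and period $p$. Fix a state $s$, and let $\mathcal B_L$ be the set of labels of closed walks of length $L$ at $s$. Concatenations of words of $\mathcal B_L$ are constrained.

Every sufficiently large multiple of $p$ is the length of a closed walk at $s$. Hence there is a constant $b$ with the following property. If $p\mid L$ and $L\ge\ell+b$, then every walk of length $\ell$ extends to a closed walk of length $L$ at $s$. For given $\ell$ and $L$, the added prefix and suffix can be chosen to depend only on the two end states. There are at most $\nu^2$ pairs of end states, so

$$\Phi_R(\mathcal B_L)\ge\Phi_R(\mathcal S_\ell)-2\log\nu.\tag{1}$$

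Take $L$ to be a large power of two, so that $p\mid L$, and take $\ell=L-b$. Corollary III.1 and (1) give

$$\liminf_{m\to\infty}\frac1n\log N(\mathcal C_m;\mathcal S)\ge\frac{\Phi_R(\mathcal S_{L-b})-2\log\nu}{L}.$$

The right side tends to $\Gamma(R;\mathcal S)$. Finally, Lemma III.1 gives $\Phi_R(\mathcal B_L)\le L\,\Gamma(R;\mathcal S)$. Using (1) with $L=\ell+O(1)$ yields the last assertion. ∎

*Remark.* The function $\Gamma(\cdot\,;\mathcal S)$ is convex, nondecreasing, and 1-Lipschitz. It is at least $C_0+R-1$, so under the hypothesis of (b), the RM code itself meets the coset bound of [5]. Under the same hypothesis, consider a BMS channel of unconstrained capacity $C\in(0,1)$. By [3], constrained RM subcodes achieve every rate below $\Gamma(C;\mathcal S)$ on this channel. By (a), no cosets of lexicographic RM codes of rate at most $C$ have constrained subcodes of asymptotic rate above $\Gamma(C;\mathcal S)$.

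### B. An Isoperimetric Inequality for Linear Codes

Let $\mathcal P_d$ be the space of functions $\Omega\to\mathbb F_2$ of degree at most $d$. For a space of functions $\mathcal P$ and a linear code $D$, let $\mathcal PD$ be the span of the pointwise products of their elements. Define the *boundary* of $D$ by

$$\partial(D):=\mathbb E_{a\in\mathcal P_1}\big[\dim(D+aD)-\dim D\big],$$

where $a$ is uniform. If $a$ is nonconstant, with level sets $K_0$ and $K_1$, then

$$\dim(D+aD)=\dim D|_{K_0}+\dim D|_{K_1}.\tag{2}$$

**Theorem III.3.** *For every linear code $D\subseteq G^\Omega$ and every $\epsilon\in(0,1]$, there is a diagonal code $Q$ with*

$$\operatorname{dist}(D,Q)\le100\,\epsilon^{-3/2}\sqrt m\;\partial(D)+\epsilon Ln.$$

The order $\sqrt m$ is optimal. A binary RM code of rate $1/2$ has boundary $O(n/\sqrt m)$, and by (R3) it is at distance at least $n/2$ from every diagonal code.

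We need a lemma on almost invariant subspaces. Results of this type appear in [13] and [11, Lemma 3.2].

**Lemma III.2.** *Let a finite group act linearly on a finite vector space, and let $D$ be a subspace. There is an invariant subspace $U$ with $\operatorname{dist}(U,D)\le\mathbb E_g\operatorname{dist}(D,gD)$, where $g$ is uniform in the group.*

*Proof.* Put $\psi(U)=\mathbb E_g\operatorname{dist}(U,gD)$. We have

$$\operatorname{dist}(U,D)=2\dim(U+D)-\dim U-\dim D$$

and $(U\cap U')+D\subseteq(U+D)\cap(U'+D)$. It follows that

$$\psi(U+U')+\psi(U\cap U')\le\psi(U)+\psi(U').$$

Hence the sum $U$ of all minimizers of $\psi$ is a minimizer. It is invariant because $\psi$ is. Therefore $\operatorname{dist}(U,D)=\psi(U)\le\psi(D)$. ∎

*Proof of Theorem III.3.* The case $m=0$ is trivial. For $m\ge1$, put

$$\partial=\partial(D),\qquad\epsilon'=\epsilon/6,\qquad d=\big\lceil2\sqrt{m/\epsilon'}\,\big\rceil,\qquad\xi=\epsilon'/d.$$

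*Step 1: Multiplying by all affine functions at once.* The additive group $\mathcal P_1$ acts on $G^\Omega\oplus G^\Omega$ by $(y,z)\mapsto(y,z+ay)$. The distance from $D\oplus D$ to its image under $a$ is $2[\dim(D+aD)-\dim D]$. Lemma III.2 gives an invariant subspace $U$ with $\operatorname{dist}(U,D\oplus D)\le2\partial$.

Let $U_0=U\cap(D\oplus D)$ have codimension $\alpha$ in $D\oplus D$ and $\beta$ in $U$, so that $\alpha+\beta\le2\partial$. Let $D_1\subseteq D$ be the projection of $U_0$ on the first summand, and let $D_2=\{z:(0,z)\in U\}$. Then $\dim D_1\ge\dim D-\alpha$ and $\dim D_2\le\dim D+\beta$. Invariance of $U$ gives $\mathcal P_1D_1\subseteq D_2$. Thus

$$\dim D-\dim D_1\le2\partial,\qquad\dim\mathcal P_1D_1-\dim D_1\le2\partial.$$

*Step 2: Multiplying by polynomials of degree $d$.* We use Petridis's argument [14], in a linear form (see also [15]). Choose a subspace $B\subseteq D_1$ that minimizes $\dim\mathcal P_1B-(1+\xi)\dim B$. Comparing with $D_1$, and using $B\subseteq\mathcal P_1B$, gives $\dim D_1-\dim B\le2\partial/\xi$. Hence

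$$\operatorname{dist}(D,B)\le2\partial(1+1/\xi)\le100\,\epsilon^{-3/2}\sqrt m\,\partial.\tag{3}$$

Let $p_1,p_2,\dots$ be a basis of a space of functions $\mathcal P$, and put

$$B_i=\Big\{y\in B:\ p_iy\in\sum_{j<i}p_jB\Big\}.$$

Adding $p_iB$ to $\sum_{j<i}p_jB$ raises the dimension by exactly $\dim B-\dim B_i$. Also, $p_i\mathcal P_1B_i\subseteq\sum_{j<i}p_j\mathcal P_1B$. So adding $p_i\mathcal P_1B$ to the latter sum raises its dimension by at most

$$\dim\mathcal P_1B-\dim\mathcal P_1B_i\le(1+\xi)(\dim B-\dim B_i),$$

where we used the minimality of $B$. Summing over $i$ gives $\dim\mathcal P\mathcal P_1B\le(1+\xi)\dim\mathcal PB$. By induction,

$$\dim\mathcal P_dB\le(1+\xi)^d\dim B\le\dim B+2\epsilon'Ln.\tag{4}$$

*Step 3: Multiplying by characters of order three.* Let $\zeta$ generate $\mathbb F_4^*$. For $\omega\in\{0,1,2\}^{m+1}$, put

$$\chi_\omega(x)=\zeta^{s(x)},\qquad s(x)=\omega_0+\sum_{i=1}^m\omega_ix_i\in\mathbb Z.$$

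As in Smolensky's polynomial method [16], we approximate these functions by polynomials of low degree.

The variance of $s(x)$ is at most $m$. By Chebyshev's inequality, there is an integer $s_0$ such that $s(x)\in\{s_0,\dots,s_0+d\}$ outside a set $S$ of at most $\epsilon'n$ points. On this interval, every $\mathbb F_4$-valued function is a linear combination of the functions $\binom{s-s_0}j\bmod2$, $0\le j\le d$, since their matrix of values is unitriangular. The polynomial $\binom{s(x)-s_0}j$ has degree at most $j$ and is integer-valued on $\{0,1\}^m$. Its multilinear form therefore has integer coefficients. It follows that $\chi_\omega$ agrees outside $S$ with an element of $\mathcal P_d\otimes\mathbb F_4$.

Write $B'=B\otimes\mathbb F_4$, still viewed as an $\mathbb F_2$-space. Then

$$B'+\chi_\omega B'\subseteq(\mathcal P_dB+G^S)\otimes\mathbb F_4.$$

By (4), $\operatorname{dist}(B',\chi_\omega B')\le12\epsilon'Ln$.

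Consider the group acting on $G^\Omega\otimes\mathbb F_4$ that is generated by the multiplications by $\chi_\omega$ and by conjugation in $\mathbb F_4$. Each of its elements maps $B'$ to some $\chi_\omega B'$. Lemma III.2 gives an invariant subspace within distance $12\epsilon'Ln$ of $B'$.

This subspace is closed under conjugation and under multiplication by $\zeta$. It therefore equals $Q\otimes\mathbb F_4$ for a linear code $Q$. It is also closed under multiplication by $\zeta^{x_i}=1+(1+\zeta)x_i$. Hence $Q$ is closed under multiplication by each $x_i$, and so by the indicator of each point. Thus $Q$ is diagonal, and $\operatorname{dist}(B,Q)\le6\epsilon'Ln=\epsilon Ln$. Combining this with (3) completes the proof. ∎

### C. Partitioning the Coordinates Into Flats

A *tree* on a flat $K_0$ is a partition obtained from $\{K_0\}$ by repeatedly cutting a part into two parallel hyperplanes of that part. Its parts are called *leaves*, and its cost is

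$$\operatorname{cost}(T)=\sum_{K\in T}|K|\log\frac{|K_0|}{|K|}.$$

For $u\in[0,1]$, let $A_u$ be the random union of leaves in which each leaf is included independently with probability $u$. Such sets are always drawn independently of the other random variables. In an expression such as $\mathbb EH(X_{A_u}\mid W)$, the entropy is computed for a fixed set and then averaged.

A *rank function* on $K_0$ is a nondecreasing submodular function $\rho$ on its subsets, with $\rho(\emptyset)=0$. Our examples are $H(X_S\mid W)$ for a random word $X$, and $\mathbb E\dim D|_S$ for a random linear code $D$. Put $F_{\rho,T}(u)=\mathbb E\rho(A_u)$. Then

$$F_{\rho,T}'(u)=\sum_{K\in T}\mathbb E\big[\rho(A_u\cup K)-\rho(A_u\setminus K)\big].\tag{5}$$

By submodularity, this derivative is nonincreasing, so $F_{\rho,T}$ is concave.

**Definition III.1.** A rank function $\rho$ on $K_0$ is *$\eta$-smooth* if

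$$F_{\rho,T}(u)\le u\rho(K_0)+\eta\operatorname{cost}(T)$$

for every tree $T$ on $K_0$ and every $u\in[0,1]$.

The next lemma produces smooth rank functions from arbitrary ones. Its use of random conditioning is related to the pinning argument of [17].

**Lemma III.3.** *Let $\rho$ be a rank function on $\Omega$ with $\rho(\Omega)\le Ln$. Let $t\in(0,1)$ and $\eta>0$. There is a tree $T$ of cost at most $Ln/\eta$ such that, for every leaf $K$, the rank function*

$$\rho_K(S)=\mathbb E\big[\rho(S\cup(A_t\setminus K))-\rho(A_t\setminus K)\big],\qquad S\subseteq K,$$

*is $\eta/\min\{t,1-t\}$-smooth.*

*Proof.* Choose $T$ to maximize $F_{\rho,T}(t)-\eta\operatorname{cost}(T)$. Comparison with the trivial tree gives the bound on the cost.

Let $T'$ be a tree on a leaf $K$, and put $g(u)=F_{\rho_K,T'}(u)-u\rho_K(K)$. Subdividing $K$ according to $T'$ increases $F_{\rho,T}(t)$ by $g(t)$ and increases the cost by $\operatorname{cost}(T')$. Hence $g(t)\le\eta\operatorname{cost}(T')$. The function $g$ is concave and vanishes at $0$ and $1$. Therefore $g(u)\le g(t)/\min\{t,1-t\}$ for all $u$. ∎

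For a word $Y$ on a flat, let $\sigma_rY$ denote its *syndrome*, that is, its coset modulo the RM code of order $r$ on that flat.

**Lemma III.4.** *Let $X\in G^\Omega$ and $W$ be jointly distributed, and let $T$ be a tree on $\Omega$. Then*

$$H(X\mid\sigma_rX,W)\le\sum_{K\in T}\mathbb E_{j\sim\mathrm{Bin}(\operatorname{codim}K,\,1/2)}\,H(X_K\mid\sigma_{r-j}X_K,W).$$

*Proof.* Consider one cut, $\Omega=K_0\cup K_1$. By (R2), $\sigma_rX$ determines $\sigma_rX_{K_0}$, and the pair $(\sigma_rX,X_{K_0})$ determines $\sigma_{r-1}X_{K_1}$. The chain rule gives

$$H(X\mid\sigma_rX,W)\le H(X_{K_0}\mid\sigma_rX_{K_0},W)+H(X_{K_1}\mid\sigma_{r-1}X_{K_1},W).$$

Average this with the inequality obtained by exchanging $K_0$ and $K_1$, and iterate along the tree. ∎

### D. Proof of the Upper Bound

Call a weight *admissible* if $f(V)\le|V|^{1-R}$ for every flat $V$. After rescaling each $f_x$ so that $\Phi_R(f_x)=0$, Theorem III.2(a) asks us to bound the weighted sum by $2^{o(n)}$ for admissible weights.

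A *configuration* consists of integers $m,r$, admissible weights $(f_x)_{x\in\Omega}$, and jointly distributed random variables $X\in G^\Omega$ and $W$. We require that $f_x(X_x)>0$ almost surely for every $x$. Write $\mathcal C=\mathrm{RM}_G(m,r)$ and $\sigma=\sigma_r$, and define

$$e=\sum_{x\in\Omega}\mathbb E\log f_x(X_x),\qquad v=\frac{H(X\mid\sigma X,W)+e}{n},\qquad h=\frac{H(X\mid W)}n.$$

Admissible weights are at most $1$, so $v\le L$.

An *$R$-sequence* is a sequence of configurations along which $m\to\infty$ and $R(m,r)\to R$. We suppress the index of the sequence, and all $o(\cdot)$ terms refer to it. Let $v^*$ be the supremum of $\limsup v$ over all $R$-sequences. Deterministic words show that $v^*\ge0$.

Suppose that the sum in Theorem III.2(a) is nonzero. Draw $X\in\mathcal C$ with probability proportional to $\prod_xf_x(X_x)$, and let $W$ be constant. Then $vn$ is the logarithm of that sum. It therefore suffices to prove that $v^*\le0$.

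Call an $R$-sequence *smooth* if the rank function $H(X_S\mid W)$ is $\eta_0$-smooth, for numbers $\eta_0$ with $\eta_0\sqrt m\to0$. For such a sequence, put

$$\eta=\max\big\{m^{-3/4},(\eta_0/\sqrt m)^{1/2}\big\}.\tag{6}$$

Then $\eta\sqrt m\to0$, $\eta m\to\infty$, and $\eta_0/\eta\to0$. Consequently, uniformly over $u$ and over trees of cost at most $Ln/\eta$,

$$\mathbb EH(X_{A_u}\mid W)\le uhn+o(n).\tag{7}$$

We first show that passing to a leaf makes a sequence smooth, with little loss in $v$.

**Proposition III.1.** *Fix $\gamma>0$ and $t\in(0,1/2]$. Consider an $R$-sequence with $v$ bounded, and numbers $\eta>0$ with $\eta\sqrt m\to0$ and $\eta m\to\infty$. There are trees $T$ of cost at most $Ln/\eta$, and a smooth $R$-sequence with parameters $v',h'$, such that*

$$v'-\gamma h'\ge v-Lt-\frac{\gamma}{tn}\,\mathbb EH(X_{A_t}\mid\sigma X,W)-o(1).\tag{8}$$

*Proof.* Apply Lemma III.3 to $\rho(S)=H(X_S\mid\sigma X,W)$, and write $A=A_t$. For a leaf $K$, put

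$$W_K=(W,\ \sigma X,\ A\setminus K,\ X_{A\setminus K}).$$

Then $H(X_S\mid W_K)=\rho_K(S)$ for $S\subseteq K$, and this rank function is $\eta/t$-smooth.

Choose $K$ with probability $|K|/n$. Let $k$ be its codimension, and choose $j\sim\mathrm{Bin}(k,1/2)$. Consider the configuration on $K$ with order $r-j$, weights $(f_x)_{x\in K}$, word $X_K$, and side information $W_K$. Denote its parameters by $v_{K,j}$ and $h_{K,j}$. By (5) and concavity,

$$\mathbb E\,h_{K,j}=\frac{F_{\rho,T}'(t)}n\le\frac{F_{\rho,T}(t)}{tn}.$$

Revealing $(A,X_A)$ lowers $H(X\mid\sigma X,W)$ by at most $Ltn$. Apply Lemma III.4 with the side information $(W,\sigma X,A,X_A)$, which determines every $W_K$. Since $e$ is additive over the leaves, we obtain

$$\mathbb E\,v_{K,j}\ge v-Lt.$$

Next, $\mathbb Ek\le L/\eta=o(m)$ and $\mathbb E(j-k/2)^2=\mathbb Ek/4=o(m)$. By Markov's inequality, outside an event of probability $o(1)$ we have, uniformly, $k=o(m)$ and $j=k/2+o(\sqrt m)$. For these pairs, (R1) gives $R(m-k,r-j)\to R$. On the exceptional event, $v_{K,j}-\gamma h_{K,j}\le L$. Hence some nonexceptional pair $(K,j)$ satisfies (8). These pairs form a smooth $R$-sequence. ∎

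Now fix an integer $q\ge2$, and put

$$t=1/q,\qquad\gamma=q^{-1/2},\qquad\theta=\gamma Ln.$$

The next proposition gives a nearly optimal word that splits into $q$ almost independent pieces, each revealing little about the syndrome.

**Proposition III.2.** *There is a smooth $R$-sequence with $v\ge v^*-2\gamma L$, together with partitions $\Omega=S_1\cup\dots\cup S_q$, such that*

$$\sum_{j=1}^qI(X_{S_j};\sigma X\mid W)+2q\tau\le3\theta,\qquad\text{where}\quad\tau:=\sum_{j=1}^qI(X_{S_j};X_{\Omega\setminus S_j}\mid W).\tag{9}$$

*Proof.* Let $\Lambda$ be the supremum of $\limsup(v-\gamma h)$ over smooth $R$-sequences. Apply Proposition III.1 to sequences with $v$ close to $v^*$, using $\eta=m^{-3/4}$ and an arbitrarily small value in place of $t$. This gives $\Lambda\ge v^*-\gamma L$.

Choose a smooth $R$-sequence all of whose terms satisfy $v-\gamma h\ge\Lambda-Lt$. Since $t\le\gamma$, we have $v\ge v^*-2\gamma L$. Apply Proposition III.1 to this sequence, with $\eta$ as in (6). The left side of (8) is at most $\Lambda+o(1)$. Since $t/\gamma=\gamma$, it follows that

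$$\mathbb EH(X_{A_t}\mid\sigma X,W)\ge thn-2t\theta-o(n).$$

Together with (7), this gives $\mathbb EI(X_{A_t};\sigma X\mid W)\le2t\theta+o(n)$.

Assign each leaf independently and uniformly to one of $S_1,\dots,S_q$. Each $S_j$ is distributed as $A_t$, and its complement as $A_{1-t}$. By (7), $\mathbb E\tau=o(n)$. The expectation of the left side of (9) is therefore at most $2\theta+o(n)$. After discarding finitely many terms, we can fix assignments that satisfy (9). ∎

From now on, we work with this sequence. We show next that its syndromes lie near a subspace.

**Proposition III.3.** *For all sufficiently late terms, there are a random variable $Z$ and a linear code $D\supseteq\mathcal C$, determined by $(W,Z)$, such that*

$$I(X;Z\mid W)+H(X\bmod D\mid W,Z)\le164\,\theta,\tag{10}$$

$$\mathbb E\dim(D/\mathcal C)\le H(\sigma X\mid W)+156\,\theta.\tag{11}$$

*Proof.* All entropies and mutual informations in this proof are conditioned on $W$. Let $X^j$ be $X_{S_j}$ extended by zeros, and let $X^{-j}=X-X^j$. Given $(W,X)$, draw $\tilde X^1,\dots,\tilde X^q$ independently, where $\tilde X^j$ has the conditional law of $X^j$ given $(W,X^{-j})$. Put $\tilde X=\sum_j\tilde X^j$.

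The triple $(W,\tilde X^j,X^{-j})$ has the same law as $(W,X^j,X^{-j})$. Moreover,

$$H(\tilde X\mid X)=\sum_jH(X^j\mid X^{-j})=\sum_jH(X^j)-\tau.$$

By the chain rule, $H(X)$ is at least this quantity. Both $H(X)$ and $H(\tilde X)$ are at most $\sum_jH(X^j)$. Consequently,

$$I(X;\tilde X)\le\tau,\qquad H(\tilde X)\ge H(X)-\tau,\qquad H(X,\tilde X)\ge2\sum_jH(X^j)-2\tau.\tag{12}$$

The last inequality implies that any two disjoint subfamilies of the $2q$ variables $X^j,\tilde X^j$ have mutual information at most $2\tau$. Note also that $\tau\le\theta$, by (9).

Let $Z=\sigma X+\sigma\tilde X$. We bound $H(Z)$ by adding one piece at a time, using an approximate form of the Kaimanovich–Vershik inequality [18]. For a given $j$, put

$$a=\sigma\Big(X^j+\sum_{i<j}\tilde X^i\Big),\qquad b=\sigma X^{-j},\qquad c=\sigma\tilde X^j.$$

Then

$$\begin{aligned}H(a+b+c)-H(a+b)&\le I(c;a+b+c)\\&\le I(c;b+c)+I(a;b,c)\\&\le I(X^j;\sigma X)+2\tau.\end{aligned}$$

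The left sides telescope over $j$. By (9),

$$H(Z)\le H(\sigma X)+3\theta.\tag{13}$$

Each symbol $\tilde X_x$ has the same law as $X_x$. Replacing $X$ by $\tilde X$ therefore gives an $R$-sequence with the same value of $e$. By the definition of $v^*$, eventually

$$H(\tilde X\mid\sigma\tilde X)+e\le v^*n+\theta\le H(X\mid\sigma X)+e+3\theta.$$

With (12), this gives

$$H(\sigma\tilde X)\ge H(\sigma X)-4\theta.\tag{14}$$

From (12)–(14),

$$I(X;Z)=H(Z)-H(\sigma\tilde X\mid X)\le H(Z)-H(\sigma\tilde X)+\tau\le8\theta$$

and

$$3I(\sigma X;\sigma\tilde X)+2H(Z)-H(\sigma X)-H(\sigma\tilde X)\le13\theta.$$

Apply Lemma II.1 to $(\sigma X,\sigma\tilde X)$ for each value of $W$, and put $D=\sigma^{-1}(E)$. Averaging over $W$ gives (10) and (11). ∎

Put $\delta=\sqrt{164\gamma}$, so that $164\,\theta=\delta^2Ln$. Assume that $q$ is large enough that $\delta<1/2$. We now use smoothness a second time, to replace $D$ by a diagonal code.

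**Proposition III.4.** *For all sufficiently late terms, there are a random variable $W'$, which determines $(W,Z)$, and a diagonal code $Q$, determined by $W'$, such that*

$$H(X\mid W)\le H(X\mid W',X\bmod Q)+6\delta Ln,\tag{15}$$

$$\mathbb E\big[\dim Q-\dim(Q\cap D)\big]\le3\delta Ln.\tag{16}$$

*Proof.* Apply Lemma III.3 to $\rho(S)=\mathbb E\dim D|_S$, with $1-\delta$ in place of $t$ and with $\eta$ as in (6). Let $T$ be the resulting tree. Couple $B=A_\delta$ and $A=A_{1-\delta}$ so that $B\subseteq A$, and put

$$W'=(W,Z,A,B,X_B).$$

For each leaf $K$, define

$$D_K=\{c_K:\ c\in D,\ c_{A\setminus K}=0\},\qquad\bar D=\bigoplus_{K\in T}D_K.$$

Then $\rho_K(S)=\mathbb E\dim D_K|_S$, and this rank function is $\eta/\delta$-smooth. Apply smoothness at $u=1/2$ to a single cut $K=K_0\cup K_1$:

$$\tfrac14\big[\rho_K(K_0)+\rho_K(K_1)-\rho_K(K)\big]\le\eta|K|/\delta.$$

By (2), $\mathbb E\,\partial(D_K)\le4\eta|K|/\delta$, where the boundary is taken on the flat $K$. Apply Theorem III.3 on every leaf with $\epsilon=\delta$, and let $Q$ be the direct sum of the resulting diagonal codes. Since $\eta\sqrt m\to0$, eventually

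$$\mathbb E\operatorname{dist}(\bar D,Q)\le2\delta Ln.\tag{17}$$

If $c\in D$ vanishes on $A\setminus K$, then $c_K$, extended by zeros, differs from $c$ only outside $A$. Hence $\bar D\subseteq D+G^{\Omega\setminus A}$, and

$$\dim Q-\dim(Q\cap D)=\dim(Q+D)-\dim D\le L|\Omega\setminus A|+\operatorname{dist}(\bar D,Q).$$

Taking expectations proves (16).

For (15), write $Y=X\bmod D$, and fix $A$ and $B$. Given $(W,Z)$, the coset $X_K\bmod D_K$ is a function of $X_K$. It is also a function of $(Y,X_{A\setminus K})$. Therefore

$$\begin{aligned}H(X_K\bmod D_K\mid W,Z,X_B)&\le I(X_K;Y,X_{A\setminus K}\mid W,Z,X_{B\setminus K})\\&\le H(X_K\mid W,X_{B\setminus K})-H(X_K\mid W,Z,Y,X_{A\setminus K}).\end{aligned}$$

Put $F_0(u)=\mathbb EH(X_{A_u}\mid W)$ and $F_1(u)=\mathbb EH(X_{A_u}\mid W,Z,Y)$. Summing over $K$, averaging, and using (5), we get

$$H(X\bmod\bar D\mid W')\le F_0'(\delta)-F_1'(1-\delta).$$

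We have $F_1\le F_0$, and (10) gives $F_1(1)\ge hn-\delta^2Ln$. By concavity and (7),

$$F_0'(\delta)\le\frac{F_0(\delta)}\delta\le hn+o(n),$$

$$F_1'(1-\delta)\ge\frac{F_1(1)-F_0(1-\delta)}\delta\ge hn-\delta Ln-o(n).$$

Thus, eventually, $H(X\bmod\bar D\mid W')\le2\delta Ln$.

A coset of $\bar D$ meets at most $2^{\operatorname{dist}(\bar D,Q)}$ cosets of $Q$. By (17), it follows that $H(X\bmod Q\mid W')\le4\delta Ln$. Finally,

$$I(X;W'\mid W)\le I(X;Z\mid W)+L\,\mathbb E|B|\le2\delta Ln.$$

These last two bounds give (15). ∎

*Proof of Theorem III.2(a).* Let $W''=(W',X\bmod Q)$. Given $W''$, the symbol $X_x$ lies in a known coset $V_x$ of $Q_x$. Jensen's inequality and admissibility give

$$H(X_x\mid W'')+\mathbb E\log f_x(X_x)\le\mathbb E\log f_x(V_x)\le(1-R)\,\mathbb E\dim Q_x.$$

Summing over $x$ and using (15), we obtain

$$H(X\mid W)+e\le(1-R)\,\mathbb E\dim Q+6\delta Ln.\tag{18}$$

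On the other hand, $(Q\cap D)/(Q\cap\mathcal C)$ embeds in $D/\mathcal C$. By (11), (16), and (R3),

$$H(\sigma X\mid W)\ge\big(1-R(m,r)\big)\,\mathbb E\dim Q-3\delta Ln-\delta^2Ln.\tag{19}$$

Subtracting (19) from (18) gives $v\le10\delta L+o(1)$. Since $v\ge v^*-2\gamma L$, we conclude that

$$v^*\le2\gamma L+10\delta L.$$

As $q\to\infty$, both $\gamma$ and $\delta$ tend to zero. Hence $v^*\le0$. ∎

## IV. Examples

We now evaluate the rate for three families of constraints.

### A. Constant Subblock Composition Constraints

Suppose that each of the consecutive subblocks of fixed length $L=2^a$ must have Hamming weight $z$. Corollary III.1 applies, with $\mathcal B$ the set of words of weight $z$.

For $z=1$, the words of $\mathcal B$ are affinely independent. The smallest flat containing $j$ of them has dimension $j-1$. The rate of the constrained subcode therefore tends to

$$\frac1L\max_{1\le j\le L}\big\{\log j-(1-R)(j-1)\big\}.$$

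For $(L,z)=(4,2)$, the six words span a flat of dimension three, and they include the two-dimensional flat $\{01,10\}\times\{01,10\}$. The rate tends to

$$\max\Big\{\frac R2,\ \frac{\log6-3(1-R)}4\Big\}.$$

These optimal flats cannot be obtained by fixing coordinates, so general affine subspaces are needed in the definition of $\Phi_R$.

### B. $(0,k)$-RLL Constraints

Call a constraint *hereditary* if changing a $1$ to a $0$ always preserves it. For $J\subseteq\{1,\dots,\ell\}$, let $M(J)$ be the number of words of $\mathcal S_\ell$ supported on $J$.

**Lemma IV.1.** *For a hereditary constraint,*

$$\Phi_R(\mathcal S_\ell)=\max_J\big\{\log M(J)-(1-R)|J|\big\}.$$

*Proof.* Coordinate subspaces give "$\ge$". For the converse, given a flat $V$, choose a set $J$ of $\dim V$ coordinates on which the words of $V$ are distinct. Setting all other coordinates to zero maps $\mathcal S_\ell\cap V$ injectively to constrained words supported on $J$. ∎

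The $(0,k)$-RLL constraint forbids runs of more than $k$ zeros.

**Corollary IV.1.** *For every $k\ge1$, the rate of the $(0,k)$-RLL subcode of $\mathcal C_m$ tends to*

$$\max\Big\{\frac{kR}{k+1},\ C_0+R-1\Big\},$$

*where $C_0$ is the noiseless capacity of the constraint.*

*Proof.* Complementation is a translation, so we may forbid long runs of ones instead. That constraint is hereditary. In Lemma IV.1, omitting every $(k+1)$th coordinate gives the first term as a lower bound. Keeping all coordinates gives the second.

Let $g$ be the stated maximum, and put $M_j=|\mathcal S_j|$ and $\mu=2^{C_0}$. We have $M_j=2^j$ for $0\le j\le k$, and $M_j=\sum_{i=1}^{k+1}M_{j-i}$ for $j>k$. Since $\sum_{i=1}^{k+1}\mu^{-i}=1$ and $\mu\le2$, induction gives $M_j\le2^k\mu^{j-k}$ for all $j$. For $j\ge k$, it follows that

$$\log M_j-(1-R)j\le kR+(j-k)(C_0+R-1)\le(j+1)g.$$

For $j<k$, the left side equals $jR$, which is also at most $(j+1)g$. Now $M(J)$ is the product of the numbers $M_j$ over the lengths $j$ of the maximal intervals in $J$. Hence $\Phi_R(\mathcal S_\ell)\le(\ell+1)g$, and Theorem III.1(b) completes the proof. ∎

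### C. $(d,\infty)$-RLL Constraints

This constraint requires at least $d$ zeros between successive ones. Its standard presentation has states $0,\dots,d$. There is an edge labelled $0$ from each state $i$ to $\min\{i+1,d\}$, and an edge labelled $1$ from $d$ to $0$. Let $P_0$ and $P_1$ be the adjacency matrices of the edges labelled $0$ and $1$, respectively.

The *joint spectral radius* (JSR) of a finite set of matrices is $\lim_\ell\max\|B_1\cdots B_\ell\|^{1/\ell}$, where the maximum is over all choices of factors from the set.

**Corollary IV.2.** *For every $d\ge1$, the rate of the $(d,\infty)$-RLL subcode of $\mathcal C_m$ tends to*

$$\log\operatorname{JSR}\big\{P_0,\ 2^{R-1}(P_0+P_1)\big\}.$$

*This equals $R/(d+1)$ if $R\le\log(4/3)$. It equals $C_0+R-1$ if $R\ge1-\log\big(1+(d+1)^{-2}\big)$.*

*Proof.* The constraint is hereditary. Given $J$, form the product whose $i$th factor is $P_0+P_1$ if $i\in J$, and $P_0$ otherwise. Each constrained word labels between $1$ and $d+1$ walks. The sum of the entries of the product therefore lies between $M(J)$ and $(d+1)M(J)$. Lemma IV.1 and Theorem III.1(b) give the formula.

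Taking every $(d+1)$th coordinate shows that $\Gamma(R;\mathcal S)\ge R/(d+1)$. Also,

$$\Phi_R(\mathcal S_{d+1})=\max_{0\le j\le d+1}\big\{\log(j+1)-(1-R)j\big\}.$$

This equals $R$ when $1-R\ge\log(3/2)$, which proves the claim for low rates.

For high rates, let $i\notin J$. A constrained word has at most $d+1$ possible patterns on each of the two windows of length $d$ adjacent to $i$. Hence at least a fraction $(d+1)^{-2}$ of the words counted by $M(J)$ vanish on both windows. These words admit a $1$ at position $i$, so

$$M(J\cup\{i\})\ge\big(1+(d+1)^{-2}\big)M(J).$$

In the stated range, the maximum in Lemma IV.1 is therefore attained by the full set of coordinates. ∎

For intermediate $R$, the rate can exceed both $R/(d+1)$ and $C_0+R-1$. Take $d=2$, and let $J$ omit the multiples of $3$. Two positions of $J$ are within distance $2$ exactly when they are consecutive in $J$. Thus $M(J)$ is a Fibonacci number, and

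$$\Gamma(R;\mathcal S)\ge\frac23\Big(\log\frac{1+\sqrt5}2+R-1\Big).$$

At $R=0.7$, this exceeds $0.262$, whereas $R/3<0.234$ and $C_0+R-1<0.252$.

## V. Conclusion

We found the asymptotic rate of the constrained subcodes of lexicographic RM codes of rate $R\in(0,1)$, for every constraint with a strongly connected presentation whose period is a power of two. The rate is given by an optimization over affine subspaces in which the code enters only through $R$. It is attained by the RM code itself, and no coset does better.

Several questions remain. For periods with an odd factor, we proved only the upper bound. Our argument gives no explicit bound on the error term in Theorem III.2(a), and such a bound would allow $L$ to grow with the blocklength. Other coordinate orderings are not covered in general, since the reduction to interleaved codes uses the lexicographic order. Finally, a decoder that exploits the constraint may succeed even when the parent code has rate above the channel capacity. Determining how far $R$ can then be raised would give the best rate of constrained RM subcodes under optimal decoding.
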